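# TAME: Global Optimality of Multi-Task and Multi-Modal Federated Learning on Every Modality-Task Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-modal, multi-task federated learning (FL), the server keeps an encoder for each modality and a decoder for each task, and clients train only the components they need. The existing analysis of this scheme bounds a gradient norm. That bound worsens as modality-task pairs are added, which has been read as evidence that the pairs must interfere. We show that they need not, for linear components of width $k$ and smooth, strongly convex client losses.

Suppose a model of width $r$ with well-conditioned components fits the clients. With a polynomial norm penalty, width $k=O(r\log(1/\epsilon))$ then gives **every** second-order critical point excess loss at most $\epsilon$. This holds for any number of pairs, any sharing pattern and any client weights. When no model fits exactly, the guarantee holds relative to the best such reference model, up to a factor $1+O(r^2/k^2)$. We also give a two-stage algorithm, TAME, that attains it in a number of rounds polynomial in $1/\epsilon$ and polylogarithmic in the model size. Without the conditioning requirement, the worst local minimum has excess loss of order $1/k$ rather than $e^{-\Omega(k)}$.

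## 1 Introduction

Federated learning trains a model on data that stays with the clients, by alternating local updates with averaging at a server [1]. When a pre-trained model is adapted in this way, clients may differ in what they observe as well as in what they predict. A natural design connects modality encoders to task decoders through a common representation, and averages each component over the clients that hold it [2, 3].

Lee et al. [3] analyzed this component-wise averaging. Their bound on the gradient norm grows with the number of components, and they conclude that one server model becomes less able to serve its clients as modality-task pairs accumulate. This motivates their personalization method, TAP, which limits each client's exposure to the server.

**Challenges:** An upper bound on a gradient norm cannot show that interference occurs, and it says nothing about the quality of the model that is reached. Global guarantees for representation learning, on the other hand, concern a single shared encoder [4, 5, 6]. ***With many encoders and many decoders, the components must agree on latent coordinates across a graph, and training can settle on choices that conflict around its cycles.*** Such traps exist even if every component is linear and a perfect shared model is available. This leads to the question: *Can a server model of modest width be trained to serve all clients, however many modality-task pairs there are and however they overlap?*

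### 1.1 Contributions

We answer this question for linear encoders and decoders on frozen features, using two ideas. The first is a ***hidden symmetry of the residuals***. All components can be moved together so that each client's residual changes only in proportion to itself. Clients that are already fitted do not resist the move, so the graph drops out of the analysis. The second is ***spreading an escape step over many components***. An ordinary negative curvature step may move a single component and gain almost nothing. We obtain a substantial gain by successively freezing the components that dominate the step. Our results are as follows:

- We bound the loss at all second-order critical points, on every weighted modality-task graph (Theorems 3.3 and 3.4). The required width has no dependence on the graph, and no bound on client heterogeneity is assumed. To our knowledge, this is the first guarantee of its kind for factors that are not constrained to be orthogonal.
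- We show that component-wise FedAvg with one local step reaches such a point almost surely (Corollary 3.5). We then introduce Two-stage Averaging with Margin-tested Escape (TAME), whose round complexity is polylogarithmic in the number of components (Theorem 4.1).
- We show that neither norm control nor conditioning can be dropped, and that the quadratic dependence of the width on the condition number is necessary (Theorems 5.1 and 5.2).

## 2 Related Work

**Multi-Task and Multi-Modal FL:** Our model is a linear abstraction of the architecture in [2, 3], without its expert routing. The theorem of [3] allows general smooth losses and stochastic gradients, but concerns stationarity only. Global convergence is known for one linear encoder with many heads [4, 5, 6]. Saxe et al. [7] study linear networks with many input and output domains, and reduce their dynamics exactly under jointly diagonalizable data and a decoupled initialization. We need neither condition.

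**Landscapes of Low-Rank Factorization:** Our problem is a weighted completion problem for matrix blocks. Ge et al. [8] exclude spurious minima under random sampling, and we borrow from them the idea of penalizing large factors. Zhang [9] shows that overparameterization by a constant factor suffices when the loss is strongly convex in the entire matrix. A single missing pair violates that hypothesis. For blocks observed along a graph, Yalcin et al. [10] construct exponentially many spurious minima at the exact rank. Our results show that moderate overparameterization repairs the landscape when whole blocks are observed and the factors are well conditioned.

**Synchronization:** The closest result is that of McRae and Boumal [11]. On any connected graph, noiseless least-squares synchronization of $r\times r$ orthogonal matrices has a benign landscape over Stiefel manifolds of width $r+2$. Their guarantees under noise depend on the spectral gap of the graph. Our random direction reduces to their tangent direction for orthogonal factors. The new observation is that it extends to unconstrained, rectangular factors, where it acts linearly on every residual. This permits general losses and a comparison bound with no spectral gap. For arbitrary synchronization data, Mei et al. [12] bound the error of local optima by $O(1/k)$, and Theorem 5.2(a) adapts their argument.

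**Escaping Saddle Points:** Perturbed gradient descent [13] and negative curvature descent [14] depend only logarithmically on dimension, but polynomially on the Lipschitz constant of the Hessian. In the norm appropriate to component-wise averaging, that constant grows polynomially with the number of components. We avoid it with a trace potential, in the spirit of matrix multiplicative weights [15].

## 3 Setup and Landscape Analysis

### 3.1 FL on a Modality-Task Graph

Let $\mathcal M$ be the modalities, $\mathcal O$ the tasks, and $\mathcal V=\mathcal M\sqcup\mathcal O$ the components. A model of width $k$ is a family $X=(X_v)_{v\in\mathcal V}$ with $X_v\in\mathbb R^{d_v\times k}$. Given a feature vector $x$ of modality $m$, its prediction for task $o$ is $X_oX_m^\top x$.

Client $i\in[N]$ has a modality $m_i$, a task $o_i$, a loss $\ell_i$ and a weight $w_i>0$, with $\sum_iw_i=1$. A client with several pairs is treated as several clients. The clients are thus the edges of an arbitrary bipartite multigraph. The server's loss, at any width, is

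$$f(X)=\sum_{i=1}^N w_i\,\ell_i(X_{o_i}X_{m_i}^\top).$$

We write $\|\cdot\|$ for the Frobenius norm and $i\sim v$ when client $i$ holds $v$. Put $\pi_v=\sum_{i\sim v}w_i$, so that $\sum_v\pi_v=2$. Component-wise FedAvg averages the local copies of $X_v$ with weights $w_i/\pi_v$. A *second-order critical point* has zero gradient and positive semidefinite Hessian. Every local minimum is one.

Private components are vertices of degree one, so personalized heads are included. The single-encoder model of [4], with isotropic inputs and population losses, is the case of one edge: the heads, divided by the square root of their number, form the rows of one decoder.

### 3.2 Landscape Analysis of Server Model

**Assumption 3.1.** Each $\ell_i$ is $C^2$, $\mu$-strongly convex and $L$-smooth. It is normalized so that $\min\ell_i=0$, and $\ell_i(0)\le\Delta$ for some $\Delta>0$. We set $\chi=L/\mu$.

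**Assumption 3.2.** The reference model $Z$ has width $r$, and $\kappa^{-2}I_r\preceq Z_v^\top Z_v\preceq I_r$ for every $v$.

With this normalization, $f$ is the average excess loss over giving each client its own optimal predictor. Assumption 3.2 says that each component uses all $r$ latent factors. For stacked heads, it is the usual task diversity condition. We do not assume that $Z$ fits the data or is known, and all bounds hold for every such $Z$.

**Theorem 3.3.** *Suppose Assumptions 3.1 and 3.2 hold. Let $\beta\ge r$ and $k\ge10\chi\kappa^2\beta$. Every second-order critical point $X$ of $f$ with $\max_v\|X_v\|^2\le\beta$ satisfies*

$$f(X)\le\Big(1+\frac{100\chi\kappa^4\beta^2}{k^2}\Big)f(Z).$$

*In particular, if $f(Z)=0$, then $X$ is optimal for every client.*

Thus a poor local minimum must have a component of large norm. To exclude this, fix an integer $q\ge1$ and add a higher-order weight decay:

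$$\rho(s)=\Delta\Big(\frac{s}{4r}\Big)^q,\qquad F_i=\ell_i(X_{o_i}X_{m_i}^\top)+\rho(\|X_{o_i}\|^2)+\rho(\|X_{m_i}\|^2),\qquad F=\sum_iw_iF_i .$$

**Theorem 3.4 (main result).** *Suppose Assumptions 3.1 and 3.2 hold and*

$$k\ge r\kappa^2\max\{40\chi,\,128q\}.\tag{1}$$

*Put $\delta=1600\chi r^2\kappa^4/k^2\le1$. Every second-order critical point $X$ of $F$ satisfies*

$$f(X)\le(1+\delta)f(Z)+4\Delta\,2^{-q}.\tag{2}$$

Neither (1) nor (2) involves the graph, the weights or the dimensions $d_v$. With the largest admissible $q$, the additive error is $\Delta e^{-\Omega(k/(r\kappa^2))}$.

If $f(Z)=0$ and all weights are at least $N^{-O(1)}$, we can make this error smaller than $\epsilon\min_iw_i$. Every individual client then has excess loss at most $\epsilon$, at width $O(r\kappa^2(\chi+\log(N\Delta/\epsilon)))$. ***A width logarithmic in the number of clients is enough to serve all of them.***

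Let $\mathcal X=\{X:\max_v\|X_v\|\le2\sqrt r\}$. Let $\Gamma\ge1$ bound $F_i$, $\|\nabla F_i\|$ and $\|\nabla^2F_i\|_{\rm op}$ for all $i$, whenever both arguments have norm at most $2\sqrt r+1/q$.

**Corollary 3.5.** *In the setting of Theorem 3.4, let the $\ell_i$ be real analytic. Run component-wise FedAvg on the $F_i$, with full participation and one local gradient step of size $0<\eta\le\min\{1/(2q\Gamma),\Delta/\Gamma^2\}$. From almost every initial point in $\mathcal X$, the iterates converge to a model satisfying (2).*

All proofs are in Appendix B.

## 4 TAME: Two-Stage Averaging with Margin-Tested Escape

Corollary 3.5 gives no rate. To obtain one, assume that each $\nabla^2\ell_i$ is $L_2$-Lipschitz, and enlarge $\Gamma$ so that $\nabla^2F_i$ is $\Gamma$-Lipschitz on the same set. Since $\rho\le e\Delta$ there, $\Gamma$ can be taken polynomial in $r,q,L,L_2,\Delta$. Define

$$\langle V,V'\rangle_\pi=\sum_v\pi_v\langle V_v,V'_v\rangle,\qquad\|V\|_\infty=\max_v\|V_v\|,\qquad n=k\sum_vd_v .$$

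Let $g$ and $H$ be the gradient and Hessian of $F$ at $X$ in this inner product. They are component-wise averages of client quantities, so a product $HV$ costs one round. All clients participate, and their computations are exact.

### 4.1 Averaging with a Margin Test

Fix a tolerance $\gamma\in(0,1/q]$ and any $\tau\ge1$. Each client takes $\tau$ gradient steps of size $\gamma/(2\tau\Gamma)$ on $F_i$, and the server averages component-wise to form a candidate.

Every candidate is *clipped* into $\mathcal X$ by rescaling its oversized components. It replaces $X$ only if it lowers $F$ by at least a margin $\nu$. This sufficient decrease test resembles the replacement rule of [3], but is applied to the server's objective.

### 4.2 Escape by Freezing Dominant Components

If the candidate is rejected, the server searches for negative curvature. It keeps an active set $S$, initially $\mathcal V$. Let $P_S$ zero out the components outside $S$, and put

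$$A_S=P_S(I-H/\Gamma)P_S .$$

In one *trial*, the server applies $A_S^t$ to a Gaussian vector and normalizes the result to $y$. It removes from $S$ every component with $\|y_v\|>h$, and then tests the candidates $X\pm\alpha P_Sy$. After any acceptance, the algorithm returns to the first stage. After $J$ unsuccessful trials, it stops. Appendix A lists the parameters.

**Theorem 4.1.** *Suppose Assumptions 3.1 and 3.2 hold, and let $0<\epsilon\le\Delta$. Set*

$$q=\lceil\log_2(8\Delta/\epsilon)\rceil,\qquad\gamma=\min\Big\{\frac1q,\ \frac{\epsilon}{64\Gamma r^3\kappa^2}\Big\},$$

*and let $k$ satisfy (1). From any point of $\mathcal X$, TAME stops within $O(\gamma^{-11}\log^5(n/\gamma))$ rounds. With probability at least $1-\gamma/n$, its output satisfies*

$$f(X)\le(1+\delta)f(Z)+\epsilon .$$

**Remark:** The exponents and constants are far from practical. The content of the theorem is that the graph enters only through $\log n$, with no dependence on its degrees, spectral gap or smallest weight.

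## 5 Sharpness Results

The examples below use losses $\frac12\|W-\text{target}\|^2$, so $\chi=1$.

**Removing Norm Control:** Without the penalty, no fixed width works for all graphs.

**Theorem 5.1.** *For each $k\ge1$, there is an instance with $k+1$ modalities, $k+1$ tasks, $r=\kappa=1$ and $f(Z)=0$, in which $f$ has a local minimum $X$ of width $k$ with $f(X)>0$ and $\max_v\|X_v\|^2\le k+1$.*

For $k\ge10$, Theorem 3.3 excludes such points up to squared norm $k/10$. Its radius therefore has the correct order.

**Removing Conditioning:** Suppose now that a component may ignore some latent factors.

**Theorem 5.2.**

*(a) Suppose Assumption 3.1 holds, $k\ge2q$, and $Z$ is any model of width $r$ with $\|Z_v\|_{\rm op}\le1$. Every second-order critical point of $F$ satisfies*
$$f(X)\le f(Z)+8Lr^2/k+2\Delta2^{-q}.$$

*(b) For each $k\ge2$, there is an instance with $r=2$, $\Delta=\frac12$ and such a $Z$ with $f(Z)=0$, in which $F$ has, for every $q$, a local minimum with $f(X)\ge1/(40k)$ and $\|X\|_\infty\le1$. The same holds without the penalty.*

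*(c) For each $k\ge2$ and $\kappa\ge1$, such local minima also occur in an instance that has a reference model satisfying Assumption 3.2 with $f(Z)\le\kappa^{-2}$.*

By (a) and (b), the worst-case error without conditioning is of order $1/k$ for fixed $r=2$ and $L=1$. By (c), any constant-factor guarantee needs $k=\Omega(\kappa^2)$. This matches Theorem 3.3, and matches Theorem 3.4 up to a factor $\log\kappa$.

## 6 Conclusion and Future Work

For linear encoders and decoders, the number of modality-task pairs does not by itself limit the server. Whenever a well-conditioned shared model fits the clients, a moderately wider model can be trained to fit them too, on any graph. Persistent interference can arise when components use different latent factors, which identifies a regime where personalization is well motivated.

We have not treated nonlinear decoders, expert routing, stochastic gradients or partial participation. It also remains open whether the factor $\log(1/\epsilon)$ in the width can be removed, and whether FedAvg alone achieves a polylogarithmic round bound.

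# Appendix

## A Pseudocode of TAME

Set

$$\iota=\ln\frac{3072n}{\gamma},\quad t=\Big\lceil\frac{5\iota}\gamma\Big\rceil,\quad J=\Big\lceil\frac{2^{22}\iota t}{\gamma^2}\Big\rceil,\quad h=\sqrt{\frac{8J}\gamma},\quad\alpha=\frac\gamma{32h},\quad\nu=\frac{\Gamma\gamma\alpha^2}{128}=\frac{\Gamma\gamma^4}{2^{20}J}.$$

To *test* a candidate, clip it to $X'\in\mathcal X$ and collect the client losses. If $F(X')\le F(X)-\nu$, set $X\leftarrow X'$ and start a new epoch. An epoch consists of these steps:

1. Run one round of component-wise FedAvg as in Section 4.1, and test the result.
2. Set $S\leftarrow\mathcal V$ and repeat the following $J$ times:
   - Draw $\xi$ with independent entries, those of $\xi_v$ having law $\mathcal N(0,1/\pi_v)$.
   - Compute $Y=A_S^t\xi$. If $Y=0$, skip this trial.
   - Set $y=Y/\|Y\|_\pi$ and $B=\{v:\|y_v\|>h\}$.
   - Set $S\leftarrow S\setminus B$, and test both $X\pm\alpha P_Sy$.
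3. Return $X$.

## B Analysis

### B.1 Lemmas

Fix $X$ and $Z$, and write $Z_v^+=(Z_v^\top Z_v)^{-1}Z_v^\top$. Then $Z_v^+Z_v=I_r$ and $\|Z_v^+\|_{\rm op}\le\kappa$. Let $G\in\mathbb R^{r\times k}$ have independent standard Gaussian entries. With the same $G$ for all components, define

$$U_v=Z_v^+X_v,\qquad Q_v=X_vU_v^\top Z_v^+,$$
$$V_v=Z_vG-X_vG^\top U_v,\qquad C_v=Q_vX_v-\tfrac{k+r}2X_v .$$

The direction $V$ comes from a symmetry. To first order in $G$, the map $(X_v,Z_v)\mapsto(X_v+Z_vG,\,Z_v+X_vG^\top)$ preserves every residual $X_uX_v^\top-Z_uZ_v^\top$. Multiplying on the left by $I-X_vG^\top Z_v^+$ then restores $Z_v$ and leaves $X_v+V_v$.

For a $C^2$ function $\phi$ of the model, set

$$\mathcal D\phi=\tfrac12\,\mathbb E\,D^2\phi(X)[V,V]+D\phi(X)[C].$$

This is linear in $\phi$, and it is nonnegative if $X$ is a second-order critical point of $\phi$.

For components $u,v$, possibly equal, put $W=X_uX_v^\top$, $M=Z_uZ_v^\top$, $R=W-M$, and

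$$\dot W=V_uX_v^\top+X_uV_v^\top,\qquad\widehat W=\mathbb E[V_uV_v^\top]+C_uX_v^\top+X_uC_v^\top .$$

The chain rule gives, for any $C^2$ function $\ell$,

$$\mathcal D\,\ell(X_uX_v^\top)=\tfrac12\,\mathbb E\,\nabla^2\ell(W)[\dot W,\dot W]+\langle\nabla\ell(W),\widehat W\rangle.\tag{3}$$

**Lemma B.1.** *If $i\sim v$ and $\|X_v\|^2\ge4r$, then $\langle\nabla_vF_i,X_v\rangle\ge\Delta$. Hence all critical points of $F$ lie in $\mathcal X$, and clipping never increases $F$.*

**Lemma B.2.** *With $\theta=\operatorname{tr}(Z_u^+R(Z_v^+)^\top)=\langle U_u,U_v\rangle-r$,*

$$\dot W=-X_uG^\top Z_u^+R-R(Z_v^+)^\top GX_v^\top,\qquad\widehat W=-kR+Q_uR+RQ_v^\top+\theta W .$$

**Lemma B.3.** *Let $\beta\ge r$, $\max_v\|X_v\|^2\le\beta$ and $\Lambda=\kappa^2\beta$.*

*(a) If $k\ge10\chi\Lambda$, then $\mathcal Df\le-k\big[(1-50\chi\Lambda^2/k^2)f(X)-f(Z)\big]$.*

*(b) If $\beta=4r$ and $k\ge128qr\kappa^2$, then $\mathcal D\rho(\|X_v\|^2)\le-k\big[\rho(\|X_v\|^2)-\Delta2^{-q}\big]$.*

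**Lemma B.4.** *If $X\in\mathcal X$ and $\|g\|_\pi\ge\gamma\Gamma$, then the first-stage candidate is accepted.*

**Lemma B.5.** *Suppose $X\in\mathcal X$ and some $V^*$ has $\|V^*\|_\infty\le1$ and $\langle V^*,HV^*\rangle_\pi\le-\gamma\Gamma$. Then the second stage accepts a candidate with probability at least $1-e^{-J/192}$.*

#### B.1.1 Proof of Lemma B.1

Let $W=X_{o_i}X_{m_i}^\top$. By convexity,

$$\langle\nabla_vF_i,X_v\rangle=\langle\nabla\ell_i(W),W\rangle+2q\rho(\|X_v\|^2)\ge\ell_i(W)-\ell_i(0)+2\Delta\ge\Delta .$$

This holds whatever the other components are. So $F$ decreases as oversized components are shrunk to norm $2\sqrt r$, one at a time. ∎

#### B.1.2 Proof of Lemma B.2

Since $Z_u^+M=Z_v^\top$ and $M(Z_v^+)^\top=Z_u$,

$$V_uX_v^\top=Z_uGX_v^\top-X_uG^\top Z_v^\top-X_uG^\top Z_u^+R,$$
$$X_uV_v^\top=X_uG^\top Z_v^\top-Z_uGX_v^\top-R(Z_v^+)^\top GX_v^\top .$$

Adding these gives the first identity.

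For deterministic $T$ of the appropriate shape, $\mathbb E[GG^\top]=kI$, $\mathbb E[GTG]=T^\top$ and $\mathbb E[G^\top TG]=\operatorname{tr}(T)I$. Therefore

$$\begin{aligned}\mathbb E[V_uV_v^\top]&=kM-Z_uU_vX_v^\top-X_uU_u^\top Z_v^\top+\langle U_u,U_v\rangle W\\&=kM-MQ_v^\top-Q_uM+(r+\theta)W .\end{aligned}$$

Adding $C_uX_v^\top+X_uC_v^\top=Q_uW+WQ_v^\top-(k+r)W$ gives the second identity. ∎

#### B.1.3 Proof of Lemma B.3

(a) Fix a client, and take $(u,v)=(o_i,m_i)$ and $T=\nabla\ell_i(W)$. For deterministic $E_1,E_2$ we have $\mathbb E\|E_1GE_2\|^2=\|E_1\|^2\|E_2\|^2$. Lemma B.2 thus gives

$$\mathbb E\|\dot W\|^2\le4\Lambda\|R\|^2 .$$

The two formulas for $\theta$ give $|\theta|\le\sqrt r\kappa^2\|R\|$ and $|\theta|\le\Lambda+r\le2\Lambda$. Since $\|M\|\le\sqrt r$,

$$\|\theta W\|\le|\theta|\,\|M\|+|\theta|\,\|R\|\le3\Lambda\|R\| .$$

Also $\|Q_u\|_{\rm op},\|Q_v\|_{\rm op}\le\Lambda$. Hence (3) yields

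$$\mathcal D\ell_i\le2L\Lambda\|R\|^2-k\langle T,R\rangle+5\Lambda\|T\|\,\|R\| .$$

Strong convexity gives $\langle T,R\rangle\ge\ell_i(W)-\ell_i(M)+\frac\mu2\|R\|^2$, and the width condition gives $2L\Lambda\le k\mu/4$. Therefore

$$\mathcal D\ell_i+k[\ell_i(W)-\ell_i(M)]\le5\Lambda\|T\|\,\|R\|-\frac{k\mu}4\|R\|^2\le\frac{25\Lambda^2\|T\|^2}{k\mu}\le\frac{50\chi\Lambda^2}k\,\ell_i(W).$$

The last step uses $\|T\|^2\le2L\ell_i(W)$, which holds for nonnegative $L$-smooth functions. Multiply by $w_i$ and sum over clients.

(b) Take $u=v$, drop the subscript, and let $s=\|X\|^2=\operatorname{tr}W$. Then $\operatorname{tr}\dot W=2\langle Z^\top X-UX^\top X,G\rangle$. Since $\kappa\beta\ge1$,

$$\mathbb E(\operatorname{tr}\dot W)^2\le4s(1+\kappa s)^2\le16s\Lambda\beta .$$

Next, $\operatorname{tr}(QM)=\operatorname{tr}(X^\top ZZ^+X)\ge0$, so $\operatorname{tr}(QR)\le\operatorname{tr}(QW)\le\Lambda\beta$. We also have $\theta\le\Lambda$ and $\operatorname{tr}M\le r$. Lemma B.2 gives

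$$\operatorname{tr}\widehat W\le-k(s-r)+3\Lambda\beta .$$

Apply (3) to $\rho(\operatorname{tr}W)$, using $s\rho''(s)=(q-1)\rho'(s)$ and $8q\Lambda\beta=128qr^2\kappa^2\le kr$:

$$\mathcal D\rho\le\rho'(s)\,[8q\Lambda\beta-k(s-r)]\le-k\rho'(s)(s-2r)\le-k[\rho(s)-\rho(2r)] .$$

The last step is convexity, and $\rho(2r)=\Delta2^{-q}$. ∎

#### B.1.4 Proof of Lemma B.4

For a direction $E$, write $E_{[i]}=(E_{o_i},E_{m_i})$. Then $\sum_iw_i\|E_{[i]}\|^2=\|E\|_\pi^2$. It follows that $F$ is $\Gamma$-smooth in $\|\cdot\|_\pi$ on the region defining $\Gamma$.

By induction, the local iterates stay within $\gamma/2\le1/q$ of their starting point. Their gradients therefore differ from the initial gradient by at most $\gamma\Gamma/2$. The candidate is $X^+=X-\bar\eta(g+e)$ with $\bar\eta=\gamma/(2\Gamma)$, and Jensen's inequality gives $\|e\|_\pi\le\gamma\Gamma/2$. Since $\bar\eta\Gamma\le1$,

$$F(X^+)-F(X)\le-\bar\eta\langle g,g+e\rangle_\pi+\tfrac{\bar\eta}2\|g+e\|_\pi^2=-\tfrac{\bar\eta}2\big(\|g\|_\pi^2-\|e\|_\pi^2\big)\le-\tfrac3{16}\Gamma\gamma^3\le-\nu .$$

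Clipping preserves this inequality by Lemma B.1. ∎

#### B.1.5 Proof of Lemma B.5

Traces and eigenvalues refer to $\langle\cdot,\cdot\rangle_\pi$, in which $\xi$ is a standard Gaussian and $0\preceq A_S\preceq2I$. For the analysis, run all $J$ trials at $X$, whether or not a candidate passes. Define

$$\Phi(S)=\operatorname{tr}A_S^{2t},\qquad\phi_v=\operatorname{tr}(P_{\{v\}}A_S^{2t}).$$

**Step 1: negative curvature survives.** Each trial removes components of total $\pi$-weight at most $h^{-2}$. The clients holding a removed component thus have total weight at most $J/h^2=\gamma/8$.

Replacing $V^*$ by $P_SV^*$ changes the Hessian form of each such client by at most $4\Gamma$. Hence $\langle P_SV^*,HP_SV^*\rangle_\pi\le-\gamma\Gamma/2$. As $\|P_SV^*\|_\pi^2\le2$, every active set that occurs satisfies

$$\lambda_{\max}(A_S)\ge1+\gamma/4,\qquad1\le\Phi(S)\le n4^t\le e^{2t}.\tag{4}$$

**Step 2: freezing lowers the potential.** Take an orthonormal eigenbasis $(e_j)$ of $A_{S\setminus B}$ on the range of $P_{S\setminus B}$. Its eigenvalues are $\langle e_j,A_Se_j\rangle_\pi$. By Jensen's inequality, $\langle e_j,A_Se_j\rangle_\pi^{2t}\le\langle e_j,A_S^{2t}e_j\rangle_\pi$. Summing over $j$,

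$$\Phi(S\setminus B)\le\Phi(S)-\sum_{v\in B}\phi_v .\tag{5}$$

**Step 3: many trials are good.** Write $\Phi=\Phi(S)$. Let $Y_{\rm low}$ be the projection of $Y$ onto the eigenspaces of $A_S$ with eigenvalue below $1+\gamma/8$. Call a trial *good* if

$$\|Y\|_\pi^2\ge\Phi/2,\qquad\|Y_{\rm low}\|_\pi^2\le\gamma\Phi/64,\qquad\pi_v\|Y_v\|^2\le4\iota\phi_v\ \text{ for all }v .$$

Condition on the earlier trials and consider the three events in turn.

- We have $\mathbb E\|Y\|_\pi^2=\Phi$ and $\mathbb E\|Y\|_\pi^4\le3\Phi^2$. By the Paley–Zygmund inequality, the first has probability at least $1/12$.
- By (4), $\mathbb E\|Y_{\rm low}\|_\pi^2\le n(1-\gamma/10)^{2t}\Phi\le\gamma\Phi/3072$. By Markov's inequality, the second fails with probability at most $1/48$.
- If $\phi_v=0$, then $Y_v=0$. Otherwise $\pi_v\|Y_v\|^2/\phi_v$ is a convex combination of squared standard Gaussians, so $\mathbb E\exp(\pi_v\|Y_v\|^2/(4\phi_v))\le\sqrt2$. The third therefore fails with probability at most $\sqrt2\,ne^{-\iota}\le1/48$.

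Each trial is thus good with conditional probability at least $1/24$. By Chernoff's bound, more than $J/48$ trials are good, except with probability $e^{-J/192}$.

**Step 4: a good trial either succeeds or lowers the potential.** In a good trial,

$$\langle y,A_Sy\rangle_\pi\ge(1+\gamma/8)(1-\gamma/32)\ge1+\gamma/16,$$

so $\langle y,Hy\rangle_\pi\le-\gamma\Gamma/16$. Let $y'=y-P_By$. Then $\|y'\|_\pi\le1$ and $\|y'\|_\infty\le h$.

Suppose $\|P_By\|_\pi\le\gamma/64$. Then

$$\langle y',Hy'\rangle_\pi\le\langle y,Hy\rangle_\pi+2\Gamma\|P_By\|_\pi\le-\gamma\Gamma/32 .$$

We have $\sum_iw_i\|y'_{[i]}\|^3\le\sqrt2h$ and $\alpha h\le1/q$. Choose the sign that makes the linear term nonpositive. Taylor's theorem for each client gives

$$\min_\pm F(X\pm\alpha y')-F(X)\le-\frac{\Gamma\gamma\alpha^2}{64}+\frac{\sqrt2\,\Gamma h\alpha^3}6\le-\frac{\Gamma\gamma\alpha^2}{128}=-\nu .$$

So a candidate passes the test.

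Suppose instead that $\|P_By\|_\pi>\gamma/64$. Then

$$4\iota\sum_{v\in B}\phi_v\ge\|P_BY\|_\pi^2\ge\gamma^2\Phi/2^{13}.$$

By (5), the potential is multiplied by at most $1-\gamma^2/(2^{15}\iota)$. It never increases, so by (4) this case occurs at most $2^{16}\iota t/\gamma^2\le J/64$ times. If more than $J/48$ trials are good, one of them therefore succeeds. ∎

### B.2 Proofs of Theorems 3.3 and 3.4

For Theorem 3.3, we have $\mathcal Df\ge0$ and $50\chi\Lambda^2/k^2\le\frac12$. Apply Lemma B.3(a), together with $(1-x)^{-1}\le1+2x$ on $[0,\frac12]$.

For Theorem 3.4, note that $F=f+\sum_v\pi_v\rho(\|X_v\|^2)$ and $\sum_v\pi_v=2$. Lemma B.3 with $\beta=4r$ gives, at every $X\in\mathcal X$,

$$(1-\delta/2)F(X)\le f(Z)+2\Delta2^{-q}-\mathcal DF/k .\tag{6}$$

A second-order critical point lies in $\mathcal X$ by Lemma B.1, and has $\mathcal DF\ge0$. Since $f\le F$ and $\delta\le1$, (2) follows. ∎

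### B.3 Proof of Corollary 3.5

The update is $X\mapsto X-\eta g$, which is gradient descent in $\langle\cdot,\cdot\rangle_\pi$. We claim that it preserves the open convex set $\{\|X\|_\infty<2\sqrt r+1/q\}$. A component of norm at most $2\sqrt r$ moves by at most $1/(2q)$. For a larger component, Lemma B.1 shows that the squared norm changes by at most $-2\eta\Delta+\eta^2\Gamma^2\le0$.

We use two published facts about gradient descent with step $\eta<1/\Gamma$, on an invariant open convex set where the Hessian has norm at most $\Gamma$:

- If the objective is real analytic on the whole space, bounded iterates converge to a critical point [16].
- The initial points from which the iterates converge to a critical point with a negative Hessian eigenvalue form a null set [17].

The limit is therefore second-order critical for almost every initial point, and Theorem 3.4 applies. ∎

### B.4 Proof of Theorem 4.1

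Initially $F\le\Gamma$, and each acceptance lowers $F$ by at least $\nu$. There are thus at most $\Gamma/\nu+1\le2^{21}J/\gamma^4\le J^3$ epochs, each of $O(Jt)$ rounds. The total is $O(J^2t/\gamma^4)=O(\gamma^{-11}\iota^5)$.

Apply Lemmas B.4 and B.5, with a union bound over epochs. Except with probability $J^3e^{-J/192}\le e^{-\iota}\le\gamma/n$, the output satisfies

$$\|g\|_\pi\le\gamma\Gamma,\qquad\langle E,HE\rangle_\pi\ge-\gamma\Gamma\|E\|_\infty^2\quad\text{for all }E .$$

The directions of Section B.1 satisfy $\|V\|_\infty\le(1+4r\kappa)\|G\|\le5r\kappa\|G\|$. By (1), they also satisfy $\|C\|_\pi\le\sqrt2\,\|C\|_\infty\le3k\sqrt r$. Since $\mathbb E\|G\|^2=rk$,

$$-\mathcal DF/k\le\gamma\Gamma\big(\tfrac{25}2r^3\kappa^2+3\sqrt r\big)\le16\gamma\Gamma r^3\kappa^2\le\epsilon/4 .$$

Moreover $2\Delta2^{-q}\le\epsilon/4$. Now (6) gives

$$f(X)\le(1+\delta)\big(f(Z)+\epsilon/2\big)\le(1+\delta)f(Z)+\epsilon .\qquad∎$$

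### B.5 Proof of Theorem 5.1

Let $p=k+1$ and $d_v=1$. Include all $p^2$ pairs, each with target $1$, so that $Z_v=1$ fits exactly. Give the off-diagonal pairs weights proportional to $1$, and the diagonal pairs weights proportional to $\lambda>0$.

At width $k$, the matrix $W$ of all predictions ranges over the singular $p\times p$ matrices. The loss is proportional to $f_{\rm off}+\lambda f_{\rm diag}$, where

$$f_{\rm off}=\sum_{o\ne m}(W_{om}-1)^2,\qquad f_{\rm diag}=\sum_o(W_{oo}-1)^2 .$$

Let $W_0=\mathbf 1\mathbf 1^\top-pI$. Choose a compact neighborhood of $W_0$ among singular matrices on which all diagonal entries are below $1$.

A point of this neighborhood with $f_{\rm off}=0$ has the form $\mathbf 1\mathbf 1^\top-\operatorname{diag}(b)$ with $b_j>0$, and singularity means $\sum_j1/b_j=1$. By the power mean inequality, $f_{\rm diag}=\sum_jb_j^2\ge p^3$, with equality only at $W_0$.

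Let $W_\lambda$ minimize $f_{\rm off}+\lambda f_{\rm diag}$ on the neighborhood. Its value is at most $\lambda p^3$. Every limit point as $\lambda\to0$ therefore has $f_{\rm off}=0$ and $f_{\rm diag}\le p^3$, so $W_\lambda\to W_0$. For small $\lambda$, the point $W_\lambda$ is interior, and each of its width-$k$ factorizations is a local minimum of $f$ with positive loss.

Take the balanced factorization given by the singular value decomposition. Its squared row norms are the diagonal entries of $(W_\lambda W_\lambda^\top)^{1/2}$ and $(W_\lambda^\top W_\lambda)^{1/2}$. Both matrices tend to $pI-\mathbf 1\mathbf 1^\top$, whose diagonal entries equal $k$. ∎

### B.6 Proof of Theorem 5.2

**(a)** By Lemma B.1, $X\in\mathcal X$. Redefine $\mathcal D$ using $V_v=Z_vG$ and $C_v=-\frac k2X_v$. Then $\widehat W=-kR$ and $\mathbb E\|\dot W\|^2\le16r^2$. By (3) and convexity,

$$\mathcal Df\le8Lr^2-k[f(X)-f(Z)] .$$

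For $u=v$ and $s=\|X_v\|^2$, we have $\mathbb E(\operatorname{tr}\dot W)^2\le4s$. Since $k\ge2q$,

$$\mathcal D\rho\le\rho'(s)[2(q-1)-k(s-r)]\le-k[\rho(s)-\rho(2r)] .$$

Sum these bounds and use $\mathcal DF\ge0$.

**(b)** Let $d_v=1$. Index both the tasks and the modalities by $(a,j,s)\in\{1,2\}\times[k]\times\{\pm1\}$, and put $\omega=1/(40k)$ and $\bar a=3-a$. Pair each task $(a,j,s)$ with modalities as follows, using equal weights within each group.

| Group | Modalities | Target | Total weight |
|---|---|---|---|
| I | $(a,j,s)$ | $1$ | $1/2$ |
| II | $(a,j,-s)$ | $1$ | $\omega$ |
| III | $(\bar a,j',s')$ for all $j'\ne j$ and all $s'$ | $0$ | $1/2-\omega$ |

The model $Z_{(a,j,s)}=e_a^\top\in\mathbb R^{1\times2}$ has $f(Z)=0$. Every component has $\pi_v=1/(4k)$.

Write the decoder $(a,j,s)$ as $s\mathbf u_{aj}+\hat{\mathbf u}_{aj}$ and the encoder $(a,j,s)$ as $s\mathbf v_{aj}+\hat{\mathbf v}_{aj}$. This is an invertible change of variables. For fixed $(a,j)$, omit these subscripts and set

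$$c=\langle\hat{\mathbf u},\hat{\mathbf v}\rangle,\qquad y=\langle\mathbf u,\mathbf v\rangle+c,\qquad\sigma=\langle\hat{\mathbf u},\mathbf v\rangle,\qquad\sigma'=\langle\mathbf u,\hat{\mathbf v}\rangle .$$

The predictions in groups I and II are $y+s(\sigma+\sigma')$ and $-y+2c+s(\sigma'-\sigma)$. Averaging over signs removes all cross terms from the squared errors, including those of group III. By convexity and monotonicity of $\rho$, the penalty is at least the average of $2\rho(|y|)$.

Dropping nonnegative squares, we find that $F$ is at least the average over $(a,j)$ of $\psi(y)+\mathcal Q$, where

$$\psi(y)=\tfrac14(y-1)^2+\tfrac\omega2(y+1)^2+2\rho(|y|),$$

$$\mathcal Q=\tfrac14(\sigma+\sigma')^2+\tfrac\omega2(\sigma-\sigma')^2-2\omega(y+1)c+\frac1{8k}\sum_{j'\ne j}\big(\langle\hat{\mathbf u},\mathbf v_{\bar aj'}\rangle^2+\langle\mathbf u_{\bar aj'},\hat{\mathbf v}\rangle^2\big).$$

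Here $\rho(s)=\frac12(s/8)^q$, so $\rho'(\frac12)\le\frac1{16}$. Thus $\psi'(\frac12)<0<\psi'(1)$, and the convex function $\psi$ has its minimizer $y_*$ in $(\frac12,1)$.

Let $X^*$ be the model with $\mathbf u_{aj}=\mathbf v_{aj}=\sqrt{y_*}\,e_j$ and all hatted vectors zero. Then $F(X^*)=\psi(y_*)$.

Regard $\mathcal Q$ as a quadratic form in $(\hat{\mathbf u},\hat{\mathbf v})$, with coefficients that depend continuously on $y$ and the unhatted vectors. At $X^*$ it splits over the $k$ coordinates. A coordinate $j'\ne j$ contributes at least

$$\Big(\frac1{16k}-2\omega\Big)\big(\hat{\mathbf u}(j')^2+\hat{\mathbf v}(j')^2\big),$$

and coordinate $j$ contributes at least

$$\Big(\frac18-\omega\Big)\big(\hat{\mathbf u}(j)+\hat{\mathbf v}(j)\big)^2+\frac\omega4\big(\hat{\mathbf u}(j)-\hat{\mathbf v}(j)\big)^2 .$$

So $\mathcal Q$ is positive definite at $X^*$, and hence in a neighborhood of $X^*$. In that neighborhood $F\ge\psi(y_*)$, so $X^*$ is a local minimum.

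Each client in group II has loss $\frac12(1+y_*)^2>1$, which gives $f(X^*)\ge\omega$. The same argument applies with $\rho\equiv0$.

**(c)** Take $d_v=2$, and replace each scalar target $b$ in (b) by $\operatorname{diag}(b,0)$. The new objective is at least the old one evaluated on the first rows, with equality when the second rows vanish. So $X^*$, padded with zero rows, is still a local minimum with the same loss.

Let $\Pi$ be the $2\times2$ swap matrix, and put $Z_{(a,j,s)}=\operatorname{diag}(1,1/\kappa)\,\Pi^{a-1}$. This satisfies Assumption 3.2. Its predictor is $\operatorname{diag}(1,\kappa^{-2})$ in groups I and II, and $\Pi/\kappa$ in group III. Each client therefore has loss at most $\kappa^{-2}$. ∎
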